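\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PS}{\textsc{pspace}}
\newcommand{\NP}{\textsc{np}}
\newcommand{\DSP}{\textsc{dsp}}
\newcommand{\HM}{\textsc{hm-dsp}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\exit}{\mathit{exit}}

\title{High-Multiplicity Deadlock Safety Is PSPACE-Complete, Even on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items travel along given routes in a network whose vertices have finite buffers. A state is \emph{safe} if some sequence of moves, called a schedule, delivers all the items. Deciding safety is \NP-complete when the items are listed one by one. When identical items are counted in binary, schedules may be exponentially long, and Oriolo and Russo Russo asked whether they have a compact representation.

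We show that with binary multiplicities the problem is \PS-complete. This holds on trees of maximum degree three. It also holds, on networks with cycles, when only one buffer has size one and that buffer is empty. In both cases safety has no polynomial certificate unless $\NP=\PS$, and, unconditionally, some safe states need size $2^{n^{\Omega(1)}}$ for any description of a schedule by concatenations and nested repetitions, where $n$ is the input length. On the positive side, a compact schedule can be computed in polynomial time for every wise state without weak deadlock sets. This covers all safe states when every buffer has size at least two.
\end{abstract}

\section{Introduction}\label{intro}

Items that share finite buffers may block each other forever. This happens to trains~\cite{dalsasso,luteberget}, to packets~\cite{arbib,blazewicz} and to parts in a manufacturing plant~\cite{lawley}. In the basic model each vertex $v$ of a network holds at most $b(v)$ items, and each item has a fixed route. The \emph{Deadlock Safety Problem} (\DSP) asks whether all the items can be brought to their destinations.

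The problem is \NP-hard even on trees~\cite{arbib}, but polynomial on every network with $b\ge2$~\cite{blazewicz}. Oriolo and Russo Russo~\cite{orr} extended the latter result to \emph{wise} states, in which all buffers of size one are empty. They showed that a wise state is safe if it avoids a simple obstruction, the \emph{weak deadlock set}, and that on trees this condition is also necessary.

Membership of \DSP\ in \NP\ rests on listing the moves. As observed in~\cite{orr}, this list is not polynomial in the input if many items are identical, since the input need only give their number. The third research question of~\cite{orr} asks whether the moves that free the network have a representation of polynomial length, for instance when safety is guaranteed by the criterion for $b\geq 2$. Behind it lies the question whether \DSP\ with binary multiplicities is in \NP\ at all. One might expect so, since every item follows a short path once, and two items interact only by competing for a slot.

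\smallskip
{\bf Our contribution.} We answer the question positively for wise states without weak deadlock sets, and negatively in general. Our main result is that \DSP\ with binary multiplicities is \PS-complete (Theorem~\ref{main}). The polynomial characterization of~\cite{orr} assumes that the network is a tree and that the state is wise, and hardness appears when either assumption is dropped. It holds on trees of maximum degree three. It also holds for wise states on networks with cycles that have exactly one buffer of size one. Thus a single empty unit buffer takes the polynomial case of~\cite{blazewicz} to \PS-completeness.

It follows that, unless $\NP=\PS$, schedules have no polynomial-length representation that can be checked in polynomial time. We also prove an unconditional lower bound of $2^{n^{\Omega(1)}}$ for representations built from concatenations and nested repetitions, and a conditional lower bound for circuits that output the $t$-th move (Theorem~\ref{nocompact}).

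The proof uses two tools. A \emph{queue machine} passes a single label through first-in first-out queues of length two. It remembers nothing outside the queues except that label, yet it can evaluate reversible circuits if bits are stored in the \emph{order} of two labels. A \emph{lock} is a path of two vertices that can be cleared with two empty slots but not with one. Locks stop items from leaving the network, so that its only empty slot is forced to run the machine for exponentially many steps.

\smallskip
The rest of this section contains definitions and an example. Section~\ref{literature} discusses earlier work, and Section~\ref{positive} gives the positive result. Queue machines are the subject of Section~\ref{machines}. Section~\ref{locks} introduces locks and proves the negative results. We end with some open questions.

\subsection{Definitions}

We use the model of~\cite{orr}. A network is an undirected graph $G(V,E)$ with an integer buffer size $b(v)\ge1$ at each vertex. A \emph{state} $(\sigma,\mathcal R)$ places $\sigma(v)\le b(v)$ items at each vertex $v$. The multiset $\mathcal R$ gives each item a \emph{route}, a simple path with at least one edge from its position to its destination. An item is \emph{heading to} the second vertex of its route. A vertex $v$ is \emph{free} if $\sigma(v)<b(v)$, and \emph{full} otherwise.

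\begin{definition}[Move, Schedule, Safe State]
A move takes an item to the vertex it is heading to, which must be free, and shortens its route accordingly. If that vertex is the destination, the item is delivered and disappears. A schedule is a sequence of moves that delivers all items. A state is safe if it has a schedule, and bound to deadlock otherwise.
\end{definition}

A move is named by the current route of the item that makes it.

\begin{definition}[Deadlock Sets and Wise States~\cite{blazewicz,orr}]
Let $Q$ be a non-empty set of full vertices. It is a strong deadlock set if all items in $Q$ are heading to vertices of $Q$. The wise follower of an item is the first vertex ahead of it on its route that is not an empty vertex of size one, or its destination if there is none. The set $Q$ is a weak deadlock set if it contains the wise followers of all its items. A state is wise if all vertices of size one are empty.
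\end{definition}

The items in a strong deadlock set can never move, so a state that has one is bound to deadlock.

\medskip\noindent
\textbf{The High-Multiplicity Deadlock Safety Problem} (\HM). {\bf Given} a graph $G$, sizes $b$ in binary, and a state given by its distinct routes with their multiplicities in binary; {\bf decide} whether the state is safe.

\begin{definition}[Program]
A program is a list of definitions of sequences of moves. Each sequence is a single move, the concatenation of two earlier sequences, or an earlier sequence repeated $k$ times, with $k$ in binary. The program represents its last sequence, and its size is its length in bits.
\end{definition}

\subsection{An example}\label{example}

Take a path $A,B,C$ with $b(B)=2$ and $b(A)=b(C)=M\ge2$. There are $M$ items with route $(A,B,C)$, $M$ with route $(C,B,A)$, and one with route $(B,C)$. A move from $A$ to $B$ makes $\{B,C\}$ a strong deadlock set. So the item at $B$ dictates where the first move comes from, an effect on which our reduction relies. Every schedule has $4M+1$ moves, but
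\[
(C\to B)\ (B\to C)\ (A\to B\to C)^{M}\ (B\to A)\ (C\to B\to A)^{M-1}
\]
describes one by a program of size $O(\log M)$.

\section{Related literature}\label{literature}

{\bf Complexity results.} For explicitly listed items, \NP-completeness goes back to Araki et al.~\cite{araki}. Arbib, Italiano and Panconesi~\cite{arbib} prove hardness on grids with $b=1$ and on trees with $b\le3$. Further hard and easy cases are in~\cite{lawley}. For $b\ge2$ a state is safe exactly when it has no strong deadlock set~\cite{blazewicz,reveliotis}. We know of no earlier lower bound beyond \NP-hardness for \HM.

An instance can be viewed as a bounded Petri net, and nets that model resource allocation are studied in~\cite{lopez}. Reachability is \PS-complete for general 1-safe nets~\cite{cheng}. That result allows tokens to circulate and to synchronize arbitrarily, which our items cannot do.

\smallskip
{\bf Compact representations.} The gap between the length of an instance and the length of its solution is a recurring issue in high-multiplicity scheduling~\cite{brauner}. B\"ackstr\"om and Jonsson~\cite{backstrom} study it for propositional planning, including representations by macros and by random access; Theorem~\ref{nocompact} considers the analogous notions. Our bound for programs uses the factor-counting argument of~\cite{charikar}.

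\smallskip
{\bf Reversible computation.} The hardness of iterating a reversible circuit comes from the work of Bennett~\cite{bennett} and of Lange, McKenzie and Tapp~\cite{lange}, and is developed by Eppstein~\cite{eppstein}. The switch gate, and the way four of them make a controlled swap, are described by Fredkin and Toffoli~\cite{fredkin}. Demaine et al.~\cite{demaine} prove \PS-hardness for several other systems in which one signal travels through reversible gadgets. What we add is the realization of the switch gate by queues, and of queues by items on a tree.

\section{The case without weak deadlock sets}\label{positive}

We begin with an observation that is also needed in Section~\ref{locks}.

\begin{lemma}\label{allfree}
If all vertices ahead of an item are free, the item can be delivered. This frees its vertex and leaves the others unchanged. Hence a state in which all vertices are free is safe, and its items can be delivered one at a time in any order.
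\end{lemma}

\begin{proof}
Move the item along its route. It vacates every slot that it takes.
\end{proof}

We use two facts from~\cite{orr}. Draw an arc from the position of each item to its wise follower. First, there is no weak deadlock set if and only if every full vertex has a directed path to a free vertex~\cite[Lemma 3]{orr}. This test is polynomial also with binary multiplicities. Second, a wise state without weak deadlock sets is safe, and a schedule can be found in time polynomial in the size of the network and the number of items~\cite[Lemma 4 and Theorem 3]{orr}.

\begin{theorem}\label{compact}
Consider an instance of \HM\ whose state is wise and has no weak deadlock set. One can compute in polynomial time a program for a schedule of the following form: at most $2|V|^2$ single moves, and then, for each distinct route, a repetition of the moves that deliver one item along it.
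\end{theorem}

\begin{proof}
We select a few items. At each full vertex select two, one of which gives the first arc of a shortest directed path to a free vertex. At each vertex with $b\ge2$ and exactly one empty slot select one item. Select nothing elsewhere.

Consider the instance formed by the selected items with sizes $b'=\min(b,2)$. It has the same free vertices and the same vertices of size one, all empty. So it is wise, the selected items keep their wise followers, and each full vertex still reaches a free one. It has at most $2|V|$ items, so we find in polynomial time a schedule for it with at most $2|V|^2$ moves.

Every vertex has at least as many empty slots in the original instance as in the small one. The same moves are therefore feasible in the original instance, and they leave every vertex free. Now apply Lemma~\ref{allfree}, one route at a time.
\end{proof}

Theorem~\ref{compact} covers all safe states when $b\ge2$, since then weak and strong deadlock sets coincide. By~\cite[Theorem 4]{orr}, it also covers all safe wise states on trees.

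\section{Queue machines}\label{machines}

We reduce from the following problem. A \emph{reversible circuit} is a sequence of gates, each of which negates one wire if all of its zero, one or two control wires carry~$1$.

\medskip\noindent
\textbf{Iteration.} {\bf Given} a reversible circuit computing $F:\{0,1\}^m\to\{0,1\}^m$, a string $s\in\{0,1\}^m$ and $\ell\ge1$ in unary; {\bf decide} whether the last bit of $F^{T}(s)$ is $1$, where $T=2^\ell$.

\medskip
We use a standard fact (\cite{bennett}; see~\cite[Lemma 2]{eppstein}). From Boolean circuits for a permutation $f$ and for its inverse, one can build in polynomial time a reversible circuit that maps $(u,0\ldots0)$ to $(f(u),0\ldots0)$. The next lemma is a normal form of known results~\cite{eppstein,lange}, and we include its short proof.

\begin{lemma}\label{iteration}
Iteration is \PS-hard.
\end{lemma}

\begin{proof}
Take a deterministic polynomial-space Turing machine that always halts, together with an input. Encode its configurations by $k$-bit strings, with initial configuration $u_0$ and a unique accepting configuration $u^*\ne u_0$. Let $g$ be the next-configuration map, which fixes halting and invalid strings. Call $u\ne v$ adjacent if $g(u)=v$ or $g(v)=u$. The component of $u_0$ is a tree with exactly one fixed point of $g$, so it contains $u^*$ if and only if the input is accepted.

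Let $H(u,v)=(v,u+1)$ if $u,v$ are adjacent, and $H(u,v)=(u,v+1)$ otherwise, with sums modulo $2^k$. This permutation walks around the tree, always leaving a vertex by the edge that cyclically follows the one it came from. Starting at $(u_0,0)$, its first coordinate stays in the tree and visits all of it in fewer than $4^k$ steps.

Put $\ell=2k+1$ and add a counter $d$ modulo $2^\ell$. The permutation $f(u,v,d)$ first increases $d$ by one if $u=u^*$, and then applies $H$ if $d=0$. Start at $(u_0,0,0)$. If the input is rejected, $d$ stays $0$. Otherwise $u^*$ is first reached after $t_0$ iterations, with $1\le t_0<4^k$. After $2^\ell$ iterations we then have $d=2^\ell-t_0$, whose leading bit is $1$. Both $f$ and $f^{-1}$ have circuits constructible in polynomial time. Convert them into a reversible circuit, and make the leading bit of $d$ its last wire.
\end{proof}

We can now define our first tool.

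\begin{definition}[Queue Machine]
A queue machine has finite sets of cells and of labels. Each label $\lambda$ belongs to a cell $c(\lambda)$ and has a successor $\lambda^+$, which is a label or $\halt$; we write $\lambda\to\lambda^+$. A configuration consists of a current label and, for each cell, an ordered pair of its labels. In a step, the current label $\lambda$ is pushed: the content $(\mu,\nu)$ of $c(\lambda)$ becomes $(\nu,\lambda)$, and $\mu$ is popped. The machine stops if $\mu^+=\halt$. Otherwise $\mu^+$ becomes the current label.
\end{definition}

Since the pushed label affects the new current label only through its cell, the machine cannot simply read one bit and carry it to the next.

\subsection{Registers and gates}

A \emph{register} is a cell $x$ with four labels $x_0,x_1,x_A,x_B$. It is \emph{blank} if its content is $(x_A,x_B)$, and it \emph{holds the bit} $i$ if its content is $(x_i,x_{1-i})$. Pushing $x_i$ and later $x_{1-i}$ into a blank register \emph{writes} $i$, and pops $x_A,x_B$ in this order. Pushing $x_A$ and later $x_B$ into a register that holds $i$ \emph{reads} it: this pops $x_i,x_{1-i}$ and leaves the register blank.

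A \emph{gate} has distinct input and output registers and an entry label. It specifies the successors of the labels $0,1$ of its inputs and of the labels $A,B$ of its outputs. One of these successors, $\exit$, stands for the entry label of the next gate. We use three gates.

\begin{itemize}
\item \textsc{Pass}, with input $x$, output $y$ and entry $x_A$:
\[x_0\to y_0,\quad x_1\to y_1,\quad y_A\to x_B,\quad y_B\to\exit.\]
\item \textsc{Switch}, with inputs $x,z$, outputs $p,q,r$ and entry $x_A$:
\[
\begin{array}{lllll}
x_0\to q_0,& x_1\to p_1,& z_0\to r_0,& z_1\to q_1,& q_A\to p_0,\\
q_B\to r_1,& p_A\to z_A,& p_B\to z_B,& r_A\to x_B,& r_B\to\exit.
\end{array}
\]
\item \textsc{Merge}, with inputs $p,q,r$, outputs $x,z$ and entry $r_A$:
\[
\begin{array}{lllll}
r_0\to q_A,& r_1\to z_1,& q_0\to z_0,& q_1\to x_1,& p_0\to x_0,\\
p_1\to q_B,& z_A\to p_A,& z_B\to p_B,& x_A\to r_B,& x_B\to\exit.
\end{array}
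\]
\end{itemize}

\begin{lemma}\label{gates}
Let a gate be entered with bits in its inputs and with blank outputs. For \textsc{Merge}, assume $pqr\in\{000,001,100,110\}$. Then the gate pushes two labels into each of its registers and exits with blank inputs, having computed
\[
\begin{array}{ll}
\textsc{Pass}:& y=x,\\
\textsc{Switch}:& (p,q,r)=(x,\ xz,\ (1-x)z),\\
\textsc{Merge}:& (x,z)=(p,\ q+r).
\end{array}
\]
\end{lemma}

\begin{proof}
On input $i$, \textsc{Pass} pushes $x_A\,y_i\,x_B\,y_{1-i}$. The other runs are as follows.
\[
\begin{array}{l|c|l|c}
&\text{input}&\text{labels pushed}&\text{output}\\\hline
\textsc{Switch}&00&x_A\ q_0\ p_0\ z_A\ r_0\ x_B\ p_1\ z_B\ q_1\ r_1&000\\
&01&x_A\ q_0\ p_0\ z_A\ q_1\ r_1\ x_B\ p_1\ z_B\ r_0&001\\
&10&x_A\ p_1\ z_A\ r_0\ x_B\ q_0\ p_0\ z_B\ q_1\ r_1&100\\
&11&x_A\ p_1\ z_A\ q_1\ p_0\ z_B\ r_0\ x_B\ q_0\ r_1&110\\\hline
\textsc{Merge}&000&r_A\ q_A\ z_0\ p_A\ x_0\ r_B\ z_1\ p_B\ q_B\ x_1&00\\
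&001&r_A\ z_1\ p_A\ x_0\ r_B\ q_A\ z_0\ p_B\ q_B\ x_1&01\\
&100&r_A\ q_A\ z_0\ p_A\ q_B\ x_1\ r_B\ z_1\ p_B\ x_0&10\\
&110&r_A\ q_A\ x_1\ r_B\ z_1\ p_A\ q_B\ z_0\ p_B\ x_0&11
\end{array}
\]
In each row every input receives its label $A$ before its label $B$, and every output receives its labels $0,1$ in the order that encodes the stated bit.
\end{proof}

These gates simulate any reversible circuit. Write $\bar x=1-x$. Two switches turn $(x,u,v)$ into $(x,xu,\bar xu,xv,\bar xv)$. Merging $(x,xv,\bar xu)$ and then $(x,xu,\bar xv)$ gives
\[(x,\ xv+\bar xu,\ xu+\bar xv),\]
which swaps $u$ and $v$ exactly when $x=1$.

Store each wire $t$ of the circuit in two registers, holding $t$ and $\bar t$. To negate $t$, exchange the roles of the two registers. To negate it under one control $x$, swap them under the control of $x$. For two controls $x,z$, apply \textsc{Switch} to $(x,z)$, swap under the control of $xz$, and recover $(x,z)$ by \textsc{Merge}. Every gate writes into new registers.

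\subsection{Iterating a circuit}

Given $(F,s,\ell)$, we build a machine $\mathcal M$. It has $2m$ \emph{state registers}, which initially hold the bits of $s$ and their complements. All other registers are initially blank. A \emph{round} consists of three groups of gates:
\begin{enumerate}
\item \textsc{Pass} gates from the state registers to new registers;
\item the gates that simulate $F$;
\item \textsc{Pass} gates that return the results to the state registers. The final one, from a register $x$ to a state register $y$, carries the last bit.
\end{enumerate}
The gates are linked cyclically by their exits, and the initial current label is the entry of the first gate. Each register is written by one gate and read by one gate, so each of its labels has exactly one successor.

We add a clock with cells $w^1,\ldots,w^\ell$. Cell $w^i$ has labels $w^i_0,w^i_1,w^i_2,w^i_3,w^i_*$ and initial content $(w^i_0,w^i_2)$. The successors are
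\[
w^i_0\to w^i_1\to w^i_2\to w^i_3,\qquad
w^i_3\to w^{i+1}_*\to w^i_0\quad(i<\ell),\qquad
w^\ell_3\to\halt.
\]
In the final \textsc{Pass} we replace $x_1\to y_1$ by $x_1\to w^1_*\to y_1$, and we put $\rho:=y_0$. Let $S$ be the number of registers, and define
\[
N=(4S+3\ell)T,\qquad \tau(j)=4Sj+3\sum_{i=0}^{\ell-1}\lfloor j/2^i\rfloor .
\]

\begin{lemma}\label{machine}
The machine $\mathcal M$ stops during round $T$, after at most $N$ steps. Moreover:
\begin{enumerate}
\item[(i)] it pushes $\rho$ exactly $T-1$ times if the last bit of $F^T(s)$ is $1$, and $T$ times otherwise;
\item[(ii)] every cell receives a push in round $T$;
\item[(iii)] for $0\le j<T$, the first $j$ rounds take $\tau(j)$ steps, and the next $8m$ labels pushed display the bits of $F^j(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that pushing $w^i_*$ \emph{calls} $w^i$. During a call, each of the two labels in $w^i$ is popped and pushed back with its index increased modulo $4$. Then $w^i_*$ is popped and the call returns, after three pushes into $w^i$. When an index passes from $3$ to $0$, the cell $w^{i+1}$ is called in between, or the machine stops if $i=\ell$.

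The indices in $w^i$ run cyclically through $(0,2),(1,3),(2,0),(3,1)$, so this passage occurs exactly once in every second call. Hence the machine stops during call number $2^\ell$ of $w^1$, and that call reaches all the clock cells.

By Lemma~\ref{gates}, each complete round applies $F$ to the state registers, makes four pushes per register, pushes $\rho$ once and calls $w^1$ once. Its first $8m$ steps write the state into new registers. This gives the bound $N$ and (iii). Every register is used before the final \textsc{Pass}, which gives (ii). In the final \textsc{Pass} of round $T$, the call of $w^1$ precedes the push of $\rho$ exactly when $x$ holds $1$. This gives (i).
\end{proof}

\section{Locks}\label{locks}

We now prove the main result.

\begin{theorem}\label{main}
\HM\ is \PS-complete. It remains so on each of the following classes of instances:
\begin{enumerate}
\item[(a)] $G$ is a tree of maximum degree three;
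\item[(b)] the state is wise, exactly one vertex has size one, deleting that vertex leaves a forest, and every route has at most five edges.
\end{enumerate}
\end{theorem}

We first encode $\mathcal M$ by an instance $\mathcal I$ on a tree of unbounded degree.

\smallskip
{\bf The network.} There is a \emph{hub} $h$, adjacent to one vertex $c$ for each cell of $\mathcal M$. The hub and the cells have size two. For each label $\lambda$ there is a vertex $X_\lambda$ adjacent to $h$ and a vertex $Y_\lambda$ adjacent to $c(\lambda)$. One more vertex $D$ is adjacent to $h$. The vertices $X_\lambda$, $Y_\lambda$ and $D$ are the \emph{yards}. The size of a yard is the number of items initially placed in it. The tree defined so far is the \emph{core}, and $\pi(Z)$ denotes the neighbour of a yard $Z$ in the core.

\begin{definition}[Lock]
The lock of a yard $Z$ consists of two new vertices $Z',Z''$ forming a path $Z,Z',Z''$, with $b(Z')=1$ and $b(Z'')=2$. The vertex $Z'$ holds one item, the bolt, with route $(Z',Z,\pi(Z))$. The vertex $Z''$ holds two items with route $(Z'',Z',Z)$.
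\end{definition}

Every yard receives a lock.

\smallskip
{\bf The items.} With each label $\lambda$ we associate two routes:
\begin{align*}
\alpha_\lambda&=(X_\lambda,\ h,\ c(\lambda),\ Y_\lambda,\ Y'_\lambda,\ Y''_\lambda),\\
\beta_\lambda&=\begin{cases}
(Y_\lambda,\ c(\lambda),\ h,\ X_{\lambda^+},\ X'_{\lambda^+},\ X''_{\lambda^+})&\text{if }\lambda^+\ne\halt,\\
(Y_\lambda,\ c(\lambda),\ h,\ D)&\text{if }\lambda^+=\halt.
\end{cases}
\end{align*}
We use the same names for items at any point of these routes. The core is filled as follows.
\begin{itemize}
\item Each $X_\lambda$ holds $N$ items $\alpha_\lambda$, except that $X_\rho$ holds only $T-1$ items $\alpha_\rho$. Each $Y_\lambda$ holds $N$ items $\beta_\lambda$.
\item Every yard, including $D$, also holds one \emph{key}. Its route follows the core to $D$ and continues with $D',D''$.
\item Besides its key, $D$ holds one item, the \emph{guard}, with route $(D,h,X_\rho)$.
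\item A cell with initial content $(\mu,\nu)$ holds one $\beta_\mu$ and one $\alpha_\nu$.
\item The hub holds one $\alpha_\lambda$, where $\lambda$ is the initial current label.
\end{itemize}
This completes $\mathcal I$. Its only empty slot is at $h$.

We also need a variant $\mathcal I'$ in which all yards share the lock of $D$. Delete the other locks together with their items, and join every yard to $D'$. In all routes read $Z',Z''$ as $D',D''$. Finally, give $X_\rho$ one more slot, filled by an item with route $(X_\rho,D',D'')$. Both instances are built in polynomial time, since $N$ and $T$ are written in binary.

\smallskip
{\bf Regular moves.} Consider a step of $\mathcal M$ that pushes $\lambda$ into a cell $c$ with content $(\mu,\nu)$. It corresponds to six \emph{regular moves}:
\[
\begin{array}{lll}
(1)\ \ \beta_\mu: c\to h,&
(2)\ \ \beta_\nu: Y_\nu\to c,&
(3)\ \ \alpha_\nu: c\to Y_\nu,\\[2pt]
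(4)\ \ \alpha_\lambda: h\to c,&
(5)\ \ \alpha_{\mu^+}: X_{\mu^+}\to h,&
(6)\ \ \beta_\mu: h\to X_{\mu^+}.
\end{array}
\]
The first move fills the empty slot of $h$, and each later one fills the slot just vacated. Afterwards $c$ holds $\beta_\nu,\alpha_\lambda$ and $h$ holds only $\alpha_{\mu^+}$, which matches the new configuration. In the last step, where $\mu^+=\halt$, only (1)--(4) are made.

\begin{lemma}\label{simulation}
Each of $\mathcal I$ and $\mathcal I'$ is safe if and only if $\mathcal M$ pushes $\rho$ at most $T-1$ times. Every schedule for either instance begins with the regular moves of the first $T-1$ rounds.
\end{lemma}

\begin{proof}
Suppose that $\rho$ is pushed at most $T-1$ times. Then the yards hold enough items for the regular moves of the whole run. After these moves, $h$ holds only an item with destination $D$. Move the guard to $h$ and deliver that item. Now both $h$ and $D$ are free. Deliver, in this order:
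\begin{enumerate}
\item the bolt at $D'$ and one item at $D''$;
\item for each $\lambda$, the key at $X_\lambda$, the bolt at $X'_\lambda$ and one item at $X''_\lambda$;
\item the $\beta$-item in each cell;
\item for each $\lambda$, the key at $Y_\lambda$, the bolt at $Y'_\lambda$ and one item at $Y''_\lambda$.
\end{enumerate}
In $\mathcal I'$ only the keys are delivered in stages 2 and 4. Each of these items finds all vertices ahead of it free, and at the end every vertex is free. The state is safe by Lemma~\ref{allfree}.

Conversely, fix a schedule and consider it up to its first delivery. During this period there is exactly one empty slot, the \emph{hole}. Each move brings an item into the hole, and the hole passes to the vertex that the item left.

\smallskip
{\bf Claim 1.} \emph{The hole stays in the core, and the first delivery is a move from $h$ to $D$ or to $X_\rho$.}

Suppose the hole leaves the core for the first time, entering a vertex $Z'$. The next move brings an item into $Z'$, which is not a destination. If the item comes from a yard, it is now heading to $Z''$, and $\{Z',Z''\}$ is a strong deadlock set. If it comes from $Z''$, the hole is at $Z''$ and no item is heading there, so no move is possible. Both cases are impossible in a schedule. Thus no item enters or leaves a lock. The only items that can be delivered are the guard and the $\beta$-items with destination $D$.

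\smallskip
{\bf Claim 2.} \emph{If the hole is at $h$ and the item at $h$ is heading to $u$, the next move comes from $u$.}

Suppose it comes from $u'\ne u$. Since routes are simple, neither of the two items now at $h$ is heading to $u'$. The core is a tree, so the hole is confined to the branch of $u'$, and no item can leave $h$ again. By Claim~1 there is no delivery, a contradiction.

\smallskip
{\bf Claim 3.} \emph{While $D$ has its initial content, a key is never the only item at $h$.}

Otherwise the guard enters $h$ by Claim~2, and then the key enters $D$ by Claim~1. Now $D$ holds two keys, and $\{D,D'\}$ is a strong deadlock set.

\smallskip
Given a configuration of $\mathcal M$, call a cell with content $(\mu,\nu)$ \emph{intact} if it holds $\beta_\mu$ and $\alpha_\nu$. Call it \emph{spoiled} if it holds only $\alpha$-items and keys. We show by induction that, for each step of $\mathcal M$ in turn, the schedule reaches a state with the following properties before any delivery:
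\begin{itemize}
\item the only item at $h$ is $\alpha_\lambda$, where $\lambda$ is the current label;
\item $D$ has its initial content;
\item every cell is intact or spoiled.
\end{itemize}
The initial state has these properties. Assume them at some step, and let $c=c(\lambda)$. By Claim~2 the next move comes from $c$.

Suppose $c$ is spoiled. Its $\alpha$-items are heading away from $h$, so the item that enters $h$ is a key. By Claim~1 the hole must return to $h$ before any delivery, and this can only happen by $\alpha_\lambda$ entering $c$. The key is then alone at $h$, contrary to Claim~3. So $c$ is intact, say with content $(\mu,\nu)$, and the move is (1).

The hole is now at $c$, whose item $\alpha_\nu$ is heading to $Y_\nu$. The next move cannot come from a yard other than $Y_\nu$, since no item of the core would then be heading to the hole. Two cases remain.
\begin{itemize}
\item It comes from $h$. Then $\alpha_\lambda$ enters $c$, which becomes spoiled.
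\item It comes from $Y_\nu$, and brings either $\beta_\nu$ or a key. By Claim~1, move (3) follows. The item left at $c$ is heading to $h$, so the same argument excludes a further move from a yard, and (4) follows. The cell is intact for its new content if it received $\beta_\nu$, and spoiled otherwise.
\end{itemize}
In both cases $\beta_\mu$ is now the only item at $h$. If $\mu^+=\halt$, the run is over. Otherwise, by Claims~2 and~1, either $\alpha_{\mu^+}$ or a key enters $h$ from $X_{\mu^+}$, and (6) follows. Claim~3 excludes the key. This completes the induction.

The initial current label is not $\rho$, so each push of $\rho$ takes one item $\alpha_\rho$ out of $X_\rho$. Hence there are at most $T-1$ such pushes. We have also shown that any departure from the regular moves spoils a cell, and that a spoiled cell never receives another push. By Lemma~\ref{machine}(ii), there is no departure in the first $T-1$ rounds.
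\end{proof}

To reduce the degrees we add empty vertices of size one, and we must check that their slots do not help. The next lemma makes precise, for trees, the intuition of~\cite{orr} that items should not stop at such vertices.

\begin{lemma}\label{transit}
Let $G$ be a tree, and let $U$ be a set of initially empty vertices of size one, none of which is a destination. Every schedule can be reordered into a schedule in which each item that enters a vertex of $U$ leaves it in the next move. The moves involving any given vertex keep their order.
\end{lemma}

\begin{proof}
Two consecutive moves with no common vertex can be exchanged. We maintain a partition of the schedule into blocks, each made of consecutive moves of one item. Initially each move is a block.

Suppose a block $B$ ends at $u\in U$. Let $B'$ be the block in which the same item leaves $u$, and let $K$ be the component of $G-u$ that it enters. Then $B$ avoids $K$, while $B'$ lies in $K\cup\{u\}$. Between $B$ and $B'$ the vertex $u$ is occupied, so each intermediate block lies in one component of $G-u$. Shift those that lie in $K$ to just before $B$, and the others to just after $B'$, keeping the order within each group. Only moves with no common vertex are exchanged. Now join $B$ and $B'$ into one block.

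The number of blocks has decreased. Repeating this operation, we reach a partition in which no block ends in $U$.
\end{proof}

We are ready to prove the theorem.

\begin{proof}[Proof of Theorem~\ref{main}]
A reachable state is described by one multiplicity for each suffix of an input route, which takes polynomial space. We can guess a schedule move by move, so \HM\ is in \PS\ by Savitch's theorem. By Lemmas~\ref{machine}(i) and~\ref{simulation}, the instances $\mathcal I$ and $\mathcal I'$ are safe exactly when $(F,s,\ell)$ is a \textsc{yes}-instance of Iteration. In view of Lemma~\ref{iteration}, it remains to bring them into the two classes.

(a) In $\mathcal I$, call each of the following edge sets a \emph{fan}: the edges from $h$ to the cells; the edges from $h$ to the yards $X_\lambda$; and, for each cell, the edges from it to its yards. No route uses two edges of one fan. Replace each fan by a binary tree that hangs from its centre by a single edge and has the former neighbours as leaves. The inner vertices are new, empty and of size one. Each route extends to a simple path in the new tree, which has maximum degree three.

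A schedule for $\mathcal I$ gives one for the new instance, by crossing the new vertices without stopping. Lemma~\ref{transit} gives the converse, and preserves the order in which items enter $h$.

(b) We run $\mathcal I'$ backwards by two moves. Put the additional item of $X_\rho$ at $h$, with route $(h,X_\rho,D',D'')$. Put the bolt at $X_\rho$, with route $(X_\rho,D',D,h)$. Now $D'$ is the only vertex of size one, it is empty, and all other vertices are full. Deleting $D'$ leaves the core and the isolated vertex $D''$, so this instance is in class (b).

The first move of a schedule enters $D'$. As in Claim~1, it can be made neither by an item from $D''$ nor by an item with destination $D''$, so it is made by the bolt. The only possible second move takes the additional item from $h$ to $X_\rho$. Every schedule therefore starts with two moves that lead to $\mathcal I'$, and the two instances are equivalent.
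\end{proof}

\subsection{Schedules without compact representations}

We return to the question of~\cite{orr}. Below, $n$ is the length of an instance of \HM.

\begin{theorem}\label{nocompact}
Statements (i) and (ii) hold for each of the classes (a) and (b) of Theorem~\ref{main}. Statement (iii) holds for class (b).
\begin{enumerate}
\item[(i)] If every safe instance has a representation of a schedule that has polynomial length and whose validity can be checked in polynomial time, then $\NP=\PS$.
\item[(ii)] There are $\varepsilon>0$ and infinitely many safe instances for which every program representing a schedule has size at least $2^{n^\varepsilon}$.
\item[(iii)] If every safe instance has a schedule whose $t$-th move is computed from the binary number $t$ by a Boolean circuit of size polynomial in $n$, then $\PS=\Sigma_2^p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Such a representation would be an \NP\ certificate for a \PS-hard problem.

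(ii) Let $F$ add one to an $\ell$-bit number modulo $2^\ell$, using auxiliary wires that are restored to zero and a last wire that always carries $1$. The resulting instance is safe, $m$ and $n$ are polynomial in $\ell$, and the strings $F^j(s)$ with $0\le j<T$ are distinct.

In any schedule, replace each move that brings an item $\alpha_\lambda$ into $h$ by the letter $\lambda$, and erase all other moves. By Lemma~\ref{simulation} and the proof of Theorem~\ref{main}, the resulting word contains the sequence of labels pushed in rounds $2,\ldots,T-1$. By Lemma~\ref{machine}(iii), it has at least $T-2$ distinct factors (contiguous subwords) of length $8m$.

Suppose a program of size $z$ represents the schedule. Expand its repetitions by repeated doubling, and apply the same replacement to its single moves. This defines our word by $O(z)$ concatenations, starting from words of length at most one. We now count as in~\cite{charikar}. For a factor of length $8m$, take the first definition whose word contains it. That definition is a concatenation, and the factor lies across the boundary of its two parts. Each concatenation thus accounts for fewer than $8m$ factors. Hence $z=\Omega(2^\ell/m)$, which proves (ii).

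(iii) Take a \textsc{yes}-instance $(F,s,\ell)$ of Iteration and the corresponding instance in class (b). For $1\le t\le\tau(T-1)$, move number $6t+1$ of every schedule is the regular move (5) of step $t$. It names the label pushed in step $t+1$. By the assumption and Lemma~\ref{machine}(iii), there is a polynomial-size circuit $C$ with $C(j)=F^j(s)$ for $1\le j\le T-2$. The values for $j=0,T-1,T$ can be built in.

Therefore $(F,s,\ell)$ is a \textsc{yes}-instance if and only if there is a circuit $C$ of this size such that $C(0)=s$, the last bit of $C(T)$ is $1$, and $C(j+1)=F(C(j))$ for all $0\le j<T$. This is a $\Sigma_2^p$ condition, and Lemma~\ref{iteration} gives $\PS=\Sigma_2^p$.
\end{proof}

\section{Concluding Remarks}

With binary multiplicities, the sufficient condition of~\cite{orr} yields a schedule made of a short prefix and one repetition per route. Safety in general is \PS-complete, so a safe state need not have a short certificate unless $\NP=\PS$. Under the same proviso, exact \textsc{milp} or \textsc{sat} formulations, such as those used for railways~\cite{dalsasso,luteberget}, cannot be generated in time polynomial in the high-multiplicity input.

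Our negative results need binary multiplicities, since the problem is in \NP\ when the items are listed individually. They also leave open whether a short rule can generate the moves one after another. We end with three questions.
\begin{enumerate}
\item Is \HM\ in \NP\ on line networks? Does every safe state on a line have a program of polynomial size?
\item Our reduction uses many large buffers. What is the complexity when only a constant number of vertices have size greater than two?
\item Does every safe instance have a polynomial-size circuit that, given the current state along some schedule, outputs the next move?
\end{enumerate}

\end{document}
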